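# THE OPTIMAL RECOURSE PROBLEM OVER AN INFINITE HORIZON: $L^1$-MULTIPLIERS FOR CONSTRAINTS WITH FADING MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recourse problem, decisions are taken in succession, each using the information then available, so as to minimize an expected cost. Rockafellar and Wets obtained pointwise Kuhn–Tucker conditions with $L^1$-multipliers for convex problems with finitely many stages. They assumed bounded feasible sets, growth conditions, strict feasibility and essentially complete recourse. This paper treats problems that need have neither a first nor a last stage, including discounted problems and stationary problems with long-run average cost.

The theorem is shown to persist under the analogous hypotheses, provided that the influence of remote decisions fades (in the mean for costs, uniformly for constraints) and that the almost sure constraints of each stage involve no later decisions. Both provisos are automatic in the finite-horizon model, and examples show that neither the uniformity nor the second proviso can be omitted. Constraints on conditional expectations may involve the whole future, provided that the recourse condition is extended to cover them. Applications are made to almost sure long-run optimality and to stationary linear control with state constraints.

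## 1. Introduction

Let $(\Omega,\mathscr F,\sigma)$ be a complete sigma-finite measure space. The passage of one stage is represented by a bimeasurable, measure-preserving bijection $T$ of $\Omega$. Present information is represented by a sigma-field $\mathscr F_0\subset\mathscr F$ which contains the null sets and on which $\sigma$ is sigma-finite. The fields $\mathscr F_k=T^{-k}\mathscr F_0$, $k\in\mathbb Z$, are assumed to increase with $k$. We write $E$ for the integral and $E^k$ for conditional expectation given $\mathscr F_k$. "Almost surely" (a.s.) means outside a null set, even if $\sigma$ is infinite.

A *recourse function* is an element $u$ of $L^\infty_n(\mathscr F_0)=L^\infty(\Omega,\mathscr F_0,\sigma;R^n)$. It prescribes the decision $u(T^k\omega)$ at stage $k$. When $\sigma$ is a probability, this is a stationary policy in a stationary environment. When $\Omega$ consists of pairs (scenario, date), it is an arbitrary bounded nonanticipative policy in an arbitrary environment (§3A).

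Let $X$ be the space of bounded sequences $x=(x_j)_{j\in\mathbb Z}$ in $R^n$, with shift $(Sx)_j=x_{j+1}$. The ball $X_\rho=\{x\mid\sup_j|x_j|\le\rho\}$ is given the product topology, in which it is compact and metrizable. Let $\mathscr X$ be the Banach space of sequences $x=(x_j)$ in $L^\infty_n=L^\infty_n(\mathscr F)$ with $\|x\|=\sup_j\|x_j\|_\infty<\infty$. The *path* of $u\in L_n^\infty$ is $\mathbf u=(u\circ T^j)_{j\in\mathbb Z}\in\mathscr X$. Put
$$\mathscr S=\{\mathbf u\mid u\in L^\infty_n\},\qquad \mathscr N=\{\mathbf u\mid u\in L^\infty_n(\mathscr F_0)\}.$$

The cost and constraints of the present stage are given by functions $f_i:\Omega\times X\to R\cup\{+\infty\}$, $i=0,\dots,m$. An integer $d$, $0\le d\le m$, separates the *almost sure* constraints $1\le i\le d$ from the *conditional* constraints $i>d$. We assume the following.

**(A1)** The functions $f_i(\omega,\cdot)$ are convex, with a common effective domain $U(\omega)$. On each $\Omega\times X_\rho$, the $f_i$ are jointly measurable, and lower semicontinuous in $x$.

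**(A2)** For each $\rho$ there are $\alpha\in L^1$ and $\beta\in R$ such that, on $U(\omega)\cap X_\rho$, $|f_0|\le\alpha(\omega)$ and $|f_i|\le\beta$ for $i\ge1$.

**(A3)** (*Fading memory.*) For each $\rho$ there are functions $\alpha_\nu\to0$ in $L^1$ and constants $\beta_\nu\to0$ such that, whenever $x,x'\in U(\omega)\cap X_\rho$ agree for $|j|\le\nu$,
$$|f_0(\omega,x)-f_0(\omega,x')|\le\alpha_\nu(\omega),\qquad |f_i(\omega,x)-f_i(\omega,x')|\le\beta_\nu\quad(i\ge1).$$

**(A4)** For some fixed $r$, membership in $U(\omega)$ is determined by $x_{-r},\dots,x_0$. The functions $f_1,\dots,f_d$ do not depend on $x_j$ for $j>0$.

The functions $f_i$ need not be $\mathscr F_0$-measurable, so they may all involve future observations. No independence, Markov property or ergodicity is assumed.

Let $\mathscr U=\{x\in\mathscr X\mid x(\omega)\in U(\omega)\text{ a.s.}\}$. For $x\in\mathscr U$ write $I_{f_0}(x)=E\{f_0(\omega,x(\omega))\}$, and similarly for other integrands. Set
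$$F_i(x)=f_i(\cdot,x(\cdot))\quad(1\le i\le d),\qquad F_i(x)=E^0\{f_i(\cdot,x(\cdot))\}\quad(i>d).$$
The problem to be studied is:

$$\mathrm P\qquad\text{Minimize } I_{f_0}(x)\text{ over all }x\in\mathscr U\cap\mathscr N\text{ with }F_i(x)\le0\text{ a.s.},\ i=1,\dots,m.$$

Since $\sigma$ is invariant, the constraints then hold at every stage. Define
$$C(\omega)=\{x\in U(\omega)\mid f_i(\omega,x)\le0,\ 1\le i\le d\},$$
$$D(\omega)=\{x\in X\mid S^kx\in C(T^k\omega)\text{ for all }k\in\mathbb Z\},$$
and let $D^k(\omega)$ be the projection of $D(\omega)$ on the coordinates $j\le k$. The remaining assumptions are these.

**(A5)** (*Boundedness.*) There is a constant $\rho_0$ with $D(\omega)\subset X_{\rho_0}$ a.s.

**(A6)** (*Strict feasibility.*) There are $\tilde x\in\mathscr N$ and $\varepsilon>0$ such that a.s. $\tilde x(\omega)+X_\varepsilon\subset C(\omega)$ and $F_i(\tilde x)\le-\varepsilon$ for $i=1,\dots,m$.

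**(A7)** (*Essentially complete recourse.*)

(i) The graph of $D^0$ is measurable for the product of $\mathscr F_0$ and the Borel field.

(ii) Every $\mathscr F_0$-measurable selection $w$ of $D^0$ has a *continuation*. This means a selection $x$ of $D$ such that $x_j=w_j$ for $j\le0$, $x_j$ is $\mathscr F_j$-measurable for $j\ge1$, and
$$E^k\{f_i(T^k\omega,S^kx(\omega))\}\le0\quad\text{a.s. for }k\ge1,\ i>d.\tag{1.1}$$

If there are no conditional constraints, (ii) follows from (i) by Lemma 2 below. In that case (A7) is just the condition of Rockafellar and Wets [1].

Let $\mathscr L_1$ be the space of sequences $p=(p_j)$ in $L^1_n$ with $\|p\|=\sum_jE|p_j|<\infty$. We write $p\cdot x=\sum_jp_j\cdot x_j$ and $\langle p,x\rangle=E\{p\cdot x\}$. The multipliers will lie in
$$\mathscr Y=\{y\in L^1_m\mid y\ge0,\ y_i\text{ is }\mathscr F_0\text{-measurable for }i>d\},$$
$$\mathscr M_1=\Big\{p\in\mathscr L_1\ \Big|\ E^0\sum_jp_j\circ T^{-j}=0\Big\}.$$
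Since $\langle p,\mathbf u\rangle=E\{u\cdot\sum_jp_j\circ T^{-j}\}$, the space $\mathscr M_1$ is the annihilator of $\mathscr N$ in $\mathscr L_1$. For $x\in U(\omega)$ put
$$h(\omega,x,y,p)=f_0(\omega,x)+\sum_{i=1}^my_if_i(\omega,x)-p\cdot x.$$
Its integral is the *Lagrangian* on $\mathscr U\times\mathscr Y\times\mathscr M_1$:
$$I_h(x,y,p)=I_{f_0}(x)+\sum_{i=1}^mE\{y_iF_i(x)\}-\langle p,x\rangle.\tag{1.2}$$

We prove that under (A1)–(A7) the solutions of P are characterized by the following Kuhn–Tucker conditions:

(a) $\bar x$ is feasible for P;

(b) $\bar y\in\mathscr Y$, and $\bar y_iF_i(\bar x)=0$ a.s. for $i=1,\dots,m$;

(c) $\bar p\in\mathscr M_1$, and almost surely $\bar x(\omega)$ minimizes $h(\omega,\cdot,\bar y(\omega),\bar p(\omega))$ over $U(\omega)$.

The case of finitely many stages and $d=m$ is the main result of [1], which rests on [2]. Flåm [3] obtained duality results without compactness. The most general finite-horizon theorems known to us are those of Pennanen and Perkkiö [4], [5]; see also [6] for team problems. Pennanen and Perkkiö admit equality constraints and unbounded strategies, which we do not. The arguments of [2] and [4] take a multiplier in $(L^\infty)^*$ and remove its singular part by induction backward from the last stage. In a stationary problem that induction has no beginning and no end, and a correction made at one stage is made at all of them.

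For infinite horizons, the closest results concern supporting prices in stochastic models of economic growth. See Radner [7], Arkin and Evstigneev [8], and also [9], [10]. The description of stationarity by a shift comes from that literature. Those models link consecutive periods through a technology and rely on an order structure, such as free disposal. Nothing of this kind is available in P.

Conditions related to (A3) were used by Dechert [11] to obtain $\ell^1$-multipliers in deterministic problems. Conditional constraints on the future are central to the theory of contracts [12]. Summable multipliers for them are studied in [13], [14] for shocks with finitely many values.

The new step here is to split the singular part of a multiplier according to the date at which the singularity first becomes observable. The infinitely many pieces are translated to a common date and added, and the recourse condition is applied once, to their sum.

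## 2. Basic results

Theorem 1 gives the existence of multipliers, and Theorem 2 expresses it in terms of saddle points and duality. Assumptions (A1)–(A7) are in force throughout this section.

**THEOREM 1.** *Problem* P *has an optimal solution. An element $\bar x$ is optimal if and only if there are $\bar y$ and $\bar p$ satisfying* (a), (b), (c).

The proof uses three lemmas and the following standard facts.

*Selection* [16, Thms. III.22, III.23]. A measurable subset of the product of a complete sigma-finite measure space and a Polish space has a measurable projection, and admits a measurable selection over that projection.

This gives a *localization principle*. Suppose that on each $\Omega\times X_\rho$ an integrand $g>-\infty$ is measurable and, where finite, bounded in absolute value by a summable function of $\omega$. If $\bar x$ gives a finite minimum of $I_g$ on $\mathscr X$, then $\bar x(\omega)$ minimizes $g(\omega,\cdot)$ a.s. Otherwise one could select better points in some $X_\rho$ on a set of positive measure.

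*Slater's rule* [17, §8.3]. Suppose a convex function has a finite infimum on a convex set, subject to a convex constraint $G(x)\le0$ in an ordered normed space. If $-G$ takes a value interior to the positive cone, there is a nonnegative continuous Lagrange multiplier. It satisfies complementary slackness at every solution.

*The subspace rule* [18]. Suppose a proper convex function on a normed space is bounded above near some point of a subspace. At any of its minimizers over that subspace, it has a subgradient which vanishes on the subspace.

Our first lemma is a form of the Yosida–Hewitt decomposition [15] relative to a sub-sigma-field. Let $Z$ be $\mathscr X$ or $L^\infty_n$. For $\varphi\in Z^*$ and $A\in\mathscr F$, put $(1_A\varphi)(x)=\varphi(1_Ax)$. Because $Z$ has a supremum norm, $\|1_A\varphi\|$ is finitely additive in $A$.

A *null sequence* is a decreasing sequence of sets whose intersection has measure zero. A statement holds for all *large* null sequences if it holds for all those containing a certain one term by term. For $\varphi\in(L_n^\infty)^*$ write $\varphi^{[j]}(u)=\varphi(u\circ T^j)$.

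**LEMMA 1.** *For each sigma-field $\mathscr G\subset\mathscr F$ there is a linear contraction $\Pi_{\mathscr G}$ on $Z^*$ such that, for each $\varphi$, $1_{A_\nu}\varphi\to\Pi_{\mathscr G}\varphi$ in norm for all large null sequences $(A_\nu)$ in $\mathscr G$. Write $\Pi=\Pi_{\mathscr F}$ and $\Pi_k=\Pi_{\mathscr F_k}$. For $\mathscr G\subset\mathscr H$:*

(i) *$\|\Pi_{\mathscr H}\varphi-\Pi_{\mathscr G}\varphi\|=\|\Pi_{\mathscr H}\varphi\|-\|\Pi_{\mathscr G}\varphi\|$, and $\Pi_{\mathscr G}\Pi_{\mathscr H}=\Pi_{\mathscr G}$.*

*When $Z=L^\infty_n$, the following also hold.*

(ii) *If $\varphi$ vanishes on $L_n^\infty(\mathscr H)$, so does $\Pi_{\mathscr G}\varphi$.*

(iii) *If $\varphi\in L^1_n$, then $\Pi\varphi=0$. If $\mathscr G$ is $\mathscr F_0$ or $\mathscr F$ and $\Pi_{\mathscr G}\varphi=0$, then $\varphi$ is represented on $L^\infty_n(\mathscr G)$ by an element of $L^1_n(\mathscr G)$ of norm at most $\|\varphi\|$.*

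(iv) *$\Pi_k(\varphi^{[j]})=(\Pi_{k+j}\varphi)^{[j]}$ and $\Pi(\varphi^{[j]})=(\Pi\varphi)^{[j]}$.*

*Proof.* For any null sequence $A=(A_\nu)$, additivity shows that $1_{A_\nu}\varphi$ is a Cauchy sequence. Call its limit $\varphi_A$. If $A\subset A'$ term by term, then
$$\|\varphi_{A'}-\varphi_A\|=\|\varphi_{A'}\|-\|\varphi_A\|.\tag{2.1}$$

Let $s$ be the supremum of $\|\varphi_A\|$ over null sequences in $\mathscr G$, approached by $A^1,A^2,\dots$. Fix a probability $\pi$ equivalent to $\sigma$, and choose a term $B_i$ of $A^i$ with $\pi(B_i)\le2^{-i}$. The sets $A_\nu=\bigcup_{i\ge\nu}B_i$ form a null sequence, and $\|1_{A_\nu}\varphi\|\ge\|\varphi_{A^i}\|$ for $i\ge\nu$. Hence $\|\varphi_A\|=s$. By (2.1), every larger null sequence in $\mathscr G$ has the same limit, which we take as $\Pi_{\mathscr G}\varphi$. Linearity follows because a termwise finite union of null sequences is a null sequence.

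For (i), take large null sequences $A\subset A'$ in $\mathscr G$ and $\mathscr H$ respectively, with $A$ large for both $\varphi$ and $\Pi_{\mathscr H}\varphi$. The first assertion is (2.1). For $\mu\le\nu$ we have $A_\nu\subset A_\mu\cap A'_\nu\subset A_\mu$, so
$$\|1_{A_\mu}1_{A'_\nu}\varphi-1_{A_\nu}\varphi\|\le\|1_{A_\mu}\varphi\|-\|1_{A_\nu}\varphi\|.$$
Letting $\nu\to\infty$ and then $\mu\to\infty$ gives the second assertion.

Part (ii) follows from the definition, and the first half of (iii) from dominated convergence. If $\Pi_{\mathscr G}\varphi=0$, then $\|1_{A_\nu}\varphi\|\to0$ for every null sequence in $\mathscr G$. Thus $\varphi$ is countably additive on $\mathscr G$, and the Radon–Nikodym theorem applies. Finally, (iv) follows from $1_A\varphi^{[j]}=(1_{T^{-j}A}\varphi)^{[j]}$. ∎

Let $\mathscr Z\subset\mathscr X^*$ consist of the functionals $\varphi(x)=\sum_j\varphi_j(x_j)$ with $\varphi_j\in(L^\infty_n)^*$ and $\sum_j\|\varphi_j\|<\infty$. This last sum equals $\|\varphi\|$. The subspace $\mathscr Z$ is closed and stable under each $1_A$. Hence each $\Pi_{\mathscr G}$ maps it into itself, acting component by component.

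For $\varphi\in\mathscr Z$ put $\hat\varphi(u)=\varphi(\mathbf u)$, so that $\hat\varphi=\sum_j\varphi_j^{[j]}$. By Lemma 1(iv),
$$\Pi_k\hat\varphi=\sum_j(\Pi_{k+j}\varphi_j)^{[j]},\qquad\Pi\hat\varphi=\widehat{\Pi\varphi}.\tag{2.2}$$
We write $Q_k=\Pi_k-\Pi_{k-1}$. This operator extracts the singularity that first becomes observable at stage $k$.

**LEMMA 2.** *If $d=m$, condition* (A7)(ii) *follows from the other assumptions.*

*Proof.* We have $x\in D(\omega)$ if and only if $S^kx\in D(T^k\omega)$. Hence $D^k$ has an $\mathscr F_k$-measurable graph. Starting with $w$, choose successively an $\mathscr F_k$-measurable $x_k$ such that $(x_j)_{j\le k}\in D^k$ a.s., for $k=1,2,\dots$. The resulting $x(\omega)$ is a coordinatewise limit of points of $D(\omega)$. That set is compact by (A1), (A2) and (A5), so it contains $x(\omega)$. ∎

Let $\mathscr C=\{x\in\mathscr X\mid x(\omega)\in C(\omega)\text{ a.s.}\}$. Since $\mathbf u(T\omega)=S\mathbf u(\omega)$,
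$$x\in\mathscr C\cap\mathscr S\quad\Longrightarrow\quad x(\omega)\in D(\omega)\subset X_{\rho_0}\ \text{ a.s.}\tag{2.3}$$
The next lemma refines the usual splitting of a subgradient into regular and singular parts (cf. [5, Lemma 13]).

**LEMMA 3.** *Let $\bar x$ be feasible for* P. *For $i>d$, let $\lambda_i\in L^\infty(\mathscr F_0)^*$ be nonnegative, with $\lambda_i(F_i(\bar x))=0$, and let $\bar y_i\in L^1(\mathscr F_0)$ be its countably additive part. Put*
$$\ell=f_0+\sum_{i>d}\bar y_if_i,\qquad J(x)=I_{f_0}(x)+\sum_{i>d}\lambda_i(F_i(x))\quad(x\in\mathscr C),$$
*with $J=+\infty$ off $\mathscr C$. Then $\bar y_iF_i(\bar x)=0$ a.s. Every $\varphi\in\partial J(\bar x)$ belongs to $\mathscr Z$ and has these properties:*

(i) *$a=\varphi-\Pi\varphi$ belongs to $\mathscr L_1$, and $\langle a,x-\bar x\rangle\le I_\ell(x)-I_\ell(\bar x)$ for $x\in\mathscr C$;*

(ii) *$(\Pi\varphi-\Pi_0\varphi)(x-\bar x)\le0$ for $x\in\mathscr C$;*

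(iii) *$(Q_k\varphi)(x-\bar x)\le0$ if $k\le0$, $x\in\mathscr C$, and $F_i(x)\le0$ for all $i>d$.*

*Proof.* Apply (A3) with $\rho=\rho_0+1$. Take $\nu\ge r$ so large that $t=\beta_\nu/\varepsilon\le1$. Let $z\in\mathscr X$ have $\|z\|\le1$ and $z_j=0$ for $|j|\le\nu$. At the point $(1-t)\bar x+t\tilde x+z\in\mathscr U$, each of $f_1,\dots,f_d$ is at most $-t\varepsilon+\beta_\nu=0$. The point therefore belongs to $\mathscr C$. The subgradient inequality, (A3) and convexity give
$$\varphi(z)\le t\,[J(\tilde x)-J(\bar x)-\varphi(\tilde x-\bar x)]+E\alpha_\nu+\beta_\nu\sum_{i>d}\|\lambda_i\|.$$
The right side is independent of $z$ and tends to zero as $\nu\to\infty$. Thus $\varphi$ is the norm limit of its truncations to finitely many coordinates, and $\varphi\in\mathscr Z$.

By [15], applied with an equivalent probability measure, $\lambda_i=\bar y_i+\lambda_i^s$ with both parts nonnegative. Moreover there is a null sequence $(N_\nu)$ in $\mathscr F_0$ such that $\lambda_i^s=1_{N_\nu}\lambda^s_i$ for all $i,\nu$. Since $F_i(\bar x)\le0$, both parts vanish on $F_i(\bar x)$. In particular $\bar y_iF_i(\bar x)=0$ a.s.

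For $x\in\mathscr C$ and $A\in\mathscr F$, the point $x_A=\bar x+1_A(x-\bar x)$ belongs to $\mathscr C$, and the subgradient inequality reads
$$(1_A\varphi)(x-\bar x)\le E\{1_A[\ell(\omega,x(\omega))-\ell(\omega,\bar x(\omega))]\}+\sum_{i>d}\lambda_i^s(F_i(x_A)).\tag{2.4}$$
The last sum is nonpositive in two cases:

- $A$ is disjoint from some $N_\nu$. Then $F_i(x_A)=F_i(\bar x)$ on $N_\nu$.
- $A\in\mathscr F_0$ and $F_i(x)\le0$ for $i>d$. Then $F_i(x_A)=1_AF_i(x)+1_{\Omega\setminus A}F_i(\bar x)\le0$.

Take large null sequences $(A_\nu)$ in $\mathscr F_0$ and $(A_\nu')$ in $\mathscr F$ with $N_\nu\subset A_\nu\subset A'_\nu$. Setting $A=\Omega\setminus A'_\nu$ in (2.4) and passing to the limit gives the inequality in (i). Also $\Pi a=0$, so $a\in\mathscr L_1$ by Lemma 1(iii). Setting $A=A'_\nu\setminus A_\nu$ gives (ii), because the integral tends to zero.

For (iii), set $A=A'_\nu\setminus A_\nu$, where now $A_\nu\subset A'_\nu$ are large null sequences in $\mathscr F_{k-1}$ and $\mathscr F_k$. These differences belong to $\mathscr F_0$, so the second case applies. ∎

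*Proof of Theorem 1.* Suppose (a), (b), (c) hold. For every feasible $x$, (1.2) gives
$$I_{f_0}(x)\ge I_h(x,\bar y,\bar p)\ge I_h(\bar x,\bar y,\bar p)=I_{f_0}(\bar x).$$
The conditions are therefore sufficient.

For existence, a minimizing sequence of recourse functions is uniformly bounded by (2.3). Apply weak compactness and Mazur's lemma in $L^2$ of an equivalent probability measure. We obtain convex combinations of its tails that converge a.s. These are still feasible and minimizing, and their paths converge a.s. in $X_{\rho_0}$. By (A1), (A2) and Fatou's lemma, in its ordinary and conditional forms, the limit is feasible and optimal.

Now let $\bar x$ be any optimal solution.

*Step 1: decomposition of a multiplier.* Slater's rule in $L^\infty(\mathscr F_0)^{m-d}$ gives functionals $\lambda_i$ as in Lemma 3 such that $\bar x$ minimizes $J$ over $\mathscr N$. By (A2) and (A6), $J$ is bounded above near $\tilde x$. The subspace rule yields $\varphi\in\partial J(\bar x)$ vanishing on $\mathscr N$. Thus $\hat\varphi$ vanishes on $L_n^\infty(\mathscr F_0)$, and Lemma 1(ii) gives
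$$\Pi_k\hat\varphi=0\quad\text{on }L^\infty_n(\mathscr F_0)\text{ for all }k\le0.\tag{2.5}$$

Put
$$a=\varphi-\Pi\varphi,\qquad\psi^0=\Pi\varphi-\Pi_0\varphi,\qquad\psi^l=Q_{1-l}\varphi\quad(l\ge1).$$
By Lemma 1(i), $\Pi_{-l}\psi^l=0$ for $l\ge0$, and the norms telescope to give $\sum_l\|\psi^l\|\le\|\varphi\|$. Consequently $\chi=\lim_{k\to-\infty}\Pi_k\varphi$ exists in norm, and
$$\varphi=a+\sum_{l\ge0}\psi^l+\chi.$$
Dominated convergence in the series (2.2) shows that $\hat\chi=\lim_{k\to-\infty}\Pi_k\hat\varphi$. By (2.5), $\chi$ vanishes on $\mathscr N$. Hence
$$\langle a,x\rangle+\sum_{l\ge0}\psi^l(x)=0\quad\text{for }x\in\mathscr N.\tag{2.6}$$

By (A4), $\mathscr C$ places no restriction on the coordinates $j\ge1$. Lemma 3(ii) therefore forces $\psi^0_j=0$ for those $j$, that is, $\Pi\varphi_j=\Pi_0\varphi_j$. By Lemma 1(i), all $\Pi_k\varphi_j$ with $k\ge0$ then coincide. Thus
$$\psi^0_j=0\quad\text{and}\quad Q_k\varphi_j=0\qquad\text{for }j\ge1,\ k\ge1.\tag{2.7}$$

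*Step 2: translation to a common date.* Define an isometry $\theta$ of $\mathscr X$ by $(\theta x)(\omega)=Sx(T^{-1}\omega)$. It fixes every element of $\mathscr S$. Let
$$\Lambda(x)=\sum_{l\ge0}\psi^l(\theta^lx).$$
Then $\Lambda\in\mathscr Z$, with components $\Lambda_j=\sum_{l\ge0}(\psi^l_{j-l})^{[-l]}$.

Since $\Pi_{-l}\psi^l=0$, Lemma 1(iv) gives $\Pi_0\Lambda_j=0$. For $j\le0$, let $b_j\in L^1_n(\mathscr F_0)$ represent $\Lambda_j$ on $L^\infty_n(\mathscr F_0)$. For $j\ge1$ put $b_j=0$. Then $b\in\mathscr L_1$ by Lemma 1(iii).

For $j\ge1$, we obtain from (2.7) and (2.2)
$$\Lambda_j^{[j]}=\sum_{l\ge1}(Q_{1-l}\varphi_{j-l})^{[j-l]}
=\sum_{i\le j-1}(Q_{1-j+i}\varphi_i)^{[i]}
=\sum_{i\in\mathbb Z}(Q_{1-j+i}\varphi_i)^{[i]}
=Q_{1-j}\hat\varphi.$$
The terms added in the third equality vanish because $i\ge j$ implies both $i\ge1$ and $1-j+i\ge1$. By (2.5), the last functional is zero on $L_n^\infty(\mathscr F_0)$. Equivalently, $\Lambda_j$ is zero on $L^\infty_n(\mathscr F_j)$. We have proved that
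$$\Lambda(x)=\langle b,x\rangle\quad\text{if each }x_j\text{ is }\mathscr F_{\max(j,0)}\text{-measurable}.\tag{2.8}$$
Elements of $\mathscr N$ have this measurability and are fixed by $\theta$. Thus (2.6) becomes
$$a+b\in\mathscr M_1.\tag{2.9}$$

*Step 3: use of the recourse condition.* Almost surely $b(\omega)$ is a summable sequence, so it defines a continuous function on the nonempty compact set $D^0(\omega)$. By (A7)(i) and the selection theorem, there is an $\mathscr F_0$-measurable selection $w$ of $D^0$ maximizing this function. Let $x$ be a continuation of $w$.

Then $\theta^lx\in\mathscr C$ for all $l\ge0$. Composing (1.1) for $k=l$ with $T^{-l}$ gives $F_i(\theta^lx)\le0$ for $l\ge1$ and $i>d$. By (2.8) and Lemma 3(ii), (iii),
$$\langle b,x-\bar x\rangle=\Lambda(x-\bar x)=\sum_{l\ge0}\psi^l(\theta^lx-\bar x)\le0.$$
The integrand on the left is nonnegative by the choice of $w$, so it vanishes a.s. Therefore, almost surely,
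$$b(\omega)\cdot(x'-\bar x(\omega))\le0\quad\text{for all }x'\in D(\omega).\tag{2.10}$$

*Step 4: return to a single stage.* Inequality (2.10) concerns the constraints of all stages together, while we need a multiplier adapted to $C(\omega)$. By Lemma 3(i), (2.3) and (2.10), $\bar x$ minimizes $I_\ell-\langle a+b,\cdot\rangle$ over $\mathscr C\cap\mathscr S$.

Let $J'$ equal $I_\ell$ on $\mathscr C$ and $+\infty$ elsewhere. The subspace rule, now applied to $\mathscr S$, gives $\varphi'\in\partial J'(\bar x)$ which agrees with $a+b$ on $\mathscr S$. Apply Lemma 3 with $\bar y_i$ in place of $\lambda_i$. It shows that $\bar p=\varphi'-\Pi\varphi'$ belongs to $\mathscr L_1$ and satisfies
$$\langle\bar p,x-\bar x\rangle\le I_\ell(x)-I_\ell(\bar x)\quad\text{for }x\in\mathscr C.\tag{2.11}$$

The functional $\widehat{\varphi'}$ is represented by the summable function $\sum_j(a_j+b_j)\circ T^{-j}$. By (2.2) and Lemma 1(iii), $\Pi\varphi'$ vanishes on $\mathscr S$. So $\bar p$ agrees with $a+b$ on $\mathscr S\supset\mathscr N$, and (2.9) yields $\bar p\in\mathscr M_1$.

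*Step 5: the remaining multipliers.* Here we follow the last part of the proof of [1, Thm. 1]. By (2.11) and localization, $\bar x(\omega)$ a.s. minimizes
$$g(\omega,x)=\ell(\omega,x)-\bar p(\omega)\cdot x$$
over $C(\omega)$. By Slater's rule and (A6), for almost every $\omega$ there is $y\in R^d_+$ with
$$g(\omega,x)+\sum_{i=1}^dy_if_i(\omega,x)\ge g(\omega,\bar x(\omega))\quad\text{for all }x\in U(\omega).\tag{2.12}$$

For each integer $\rho\ge\rho_0$, the infimum of the left side over $U(\omega)\cap X_\rho$ is measurable in $\omega$ by the projection theorem. It is Lipschitz in $y$ by (A2). Thus (2.12) defines a measurable set of pairs $(\omega,y)$, and we may select a measurable solution $(\bar y_1,\dots,\bar y_d)$.

Taking $x=\tilde x(\omega)$ gives
$$\varepsilon\sum_{i=1}^d\bar y_i(\omega)\le g(\omega,\tilde x(\omega))-g(\omega,\bar x(\omega)),$$
so these functions are summable. Taking $x=\bar x(\omega)$ gives $\bar y_iF_i(\bar x)=0$ for $i\le d$. Together with Lemma 3 this proves (b), and (2.12) is then (c). ∎

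The dual problem is:

$$\mathrm P^*\qquad\text{Maximize }E\Big\{\inf_{x\in U(\omega)}h(\omega,x,y(\omega),p(\omega))\Big\}\text{ over all }(y,p)\in\mathscr Y\times\mathscr M_1.$$

Its integrand is measurable by the projection theorem, and is bounded above by the summable value of $h$ at $\tilde x(\omega)$.

**THEOREM 2.** *The saddle points of $I_h$ on $\mathscr U\times(\mathscr Y\times\mathscr M_1)$ are exactly the triples satisfying* (a), (b), (c). *They exist, and they are exactly the triples in which $\bar x$ solves* P *and $(\bar y,\bar p)$ solves* $\mathrm P^*$. *Moreover $\min\mathrm P=\max\mathrm P^*$.*

*Proof.* Suppose $x\in\mathscr X$ is annihilated by $\mathscr M_1$, and let $q\in L^1_n$ be arbitrary. For $j\neq0$, test with $p_j=q\circ T^j$, $p_0=-q$ and all other components zero. This gives $x_j=x_0\circ T^j$. Testing with $p_0=q-E^0q$ alone gives $x_0=E^0x_0$. Hence $x\in\mathscr N$.

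It follows from (1.2) that $\sup_{y,p}I_h(x,y,p)$ equals $I_{f_0}(x)$ for feasible $x$, and $+\infty$ otherwise. Thus $(\bar y,\bar p)$ maximizes $I_h(\bar x,\cdot,\cdot)$ if and only if (a) and (b) hold. By localization, $\bar x$ minimizes $I_h(\cdot,\bar y,\bar p)$ if and only if (c) holds.

For feasible $x$, the dual objective at $(y,p)$ is at most $I_h(x,y,p)$, which is at most $I_{f_0}(x)$. Both inequalities are equalities exactly when $(x,y,p)$ satisfies (b) and (c). Theorem 1 shows that this occurs, and the remaining assertions follow. ∎

## 3. Special structures

We first specialize the results to three classes of models. We then show what happens when the hypotheses peculiar to an infinite horizon are relaxed.

**A. *Data depending on the stage.*** Let $(\Xi,\mathscr G,\mu)$ be a complete probability space with increasing sigma-fields $\mathscr G_k$, $k\in\mathbb Z$, each containing the null sets. Stage $k$ has functions $f_{ik}(\xi,u)$, $u\in X$, with common domain $U_k(\xi)$.

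Problem NP is to minimize $\sum_kE_\mu\{f_{0k}(\xi,u(\xi))\}$ over uniformly bounded sequences $u$ in which $u_k$ is $\mathscr G_k$-measurable. The constraints, for every $k$, are that a.s.
$$u(\xi)\in U_k(\xi),\qquad f_{ik}(\xi,u(\xi))\le0\ \ (1\le i\le d),\qquad E_\mu\{f_{ik}(\xi,u(\xi))\mid\mathscr G_k\}\le0\ \ (i>d).$$

This is P for $\Omega=\Xi\times\mathbb Z$, with $\sigma$ the product of $\mu$ and counting measure, and
$$T(\xi,k)=(\xi,k+1),\qquad f_i((\xi,k),x)=f_{ik}(\xi,S^{-k}x).$$
A set belongs to $\mathscr F_0$ when its $k$th section belongs to $\mathscr G_k$ for every $k$.

In (A2) and (A3), the bounds on costs are now summed over the stages, as is natural under discounting. The constants $\beta,\beta_\nu,r,\varepsilon$ are common to all stages. Condition (A7)(i) says that the set of feasible sequences, projected on the stages up to $k$, is $\mathscr G_k$-measurable.

**THEOREM 3.** *Under* (A1)–(A7), NP *has an optimal solution. A feasible $\bar u$ is optimal if and only if there are functions $y_{ik}\ge0$ and $q_k$ with the following properties. The $y_{ik}$ satisfy complementary slackness and are $\mathscr G_k$-measurable for $i>d$. Moreover*
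$$E_\mu\{q_k\mid\mathscr G_k\}=0,\qquad\sum_kE_\mu\Big\{|q_k|+\sum_iy_{ik}\Big\}<\infty,$$
*and almost surely $\bar u(\xi)$ minimizes*
$$\sum_k\Big[f_{0k}(\xi,u)+\sum_{i=1}^my_{ik}(\xi)f_{ik}(\xi,u)-q_k(\xi)\cdot u_k\Big]\quad\text{over }u\in\bigcap_kU_k(\xi).\tag{3.1}$$

*Proof.* Take the multipliers of Theorem 1 and put
$$y_{ik}(\xi)=\bar y_i(\xi,k),\qquad q_k(\xi)=\sum_j\bar p_j(\xi,k-j).$$
The condition $\bar p\in\mathscr M_1$ says that $E_\mu\{q_k\mid\mathscr G_k\}=0$. Apply (c) at $(\xi,k)$ to $x=S^ku$ and sum over $k$. All series converge absolutely a.s., and (3.1) results. Sufficiency follows by taking expectations in (3.1). ∎

To recover the theorem of [1], take $d=m$ and $n=\max_kn_k$. Complete the sigma-fields and extend them constantly outside $1,\dots,N$. Assign the entire cost and all constraints of [1] to stage $N$. Use $U_k$ to confine each superfluous coordinate of $u_k$ to $[-1,1]$, and put $f_{0k}=0$, $f_{ik}=-1$ on $U_k$ for $k\ne N$.

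Then (A3) and (A4) hold automatically, and the other assumptions follow from those of [1] and Lemma 2. Fixing the superfluous coordinates in (3.1) gives the Kuhn–Tucker conditions of that paper. Problems with stages $1,2,\dots$ are embedded in the same way.

**B. *Long-run averages.*** When $\sigma$ is a probability, P compares only stationary policies. As with supporting prices in growth theory [8], the multipliers allow a comparison with nonstationary ones. Their summability makes this possible along almost every sample path.

**THEOREM 4.** *Assume* (A1)–(A7) *with $d=m$. Suppose $\sigma$ is a probability and $\mathscr F$ is generated by $\bigcup_k\mathscr F_k$. Let $\bar x$ solve* P, *and let $x$ be any measurable selection of $D$ such that $x_k$ is $\mathscr F_k$-measurable for $k\ge1$. Then*
$$\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\big[f_0(T^k\omega,S^kx(\omega))-f_0(T^k\omega,S^k\bar x(\omega))\big]\ge0\quad\text{a.s.}$$

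*Proof.* Put $e=x-\bar x$, so that $\|e\|\le2\rho_0$. For $p\in\mathscr L_1$ let
$$M_N(p)=\frac1N\sum_{k=1}^Np(T^k\omega)\cdot S^ke(\omega).$$
By (b) and (c), the average in the theorem is at least $M_N(\bar p)$. We show that $M_N(\bar p)\to0$ a.s.

First suppose that $p\in\mathscr M_1$ has bounded $\mathscr F_L$-measurable components, vanishing for $|j|>L$, where $L\ge1$. Put $q=\sum_jp_j\circ T^{-j}$ and $\zeta_k=(q\circ T^k)\cdot e_k$. Then $NM_N(p)-\sum_{k=1}^N\zeta_k$ is bounded uniformly in $N$. The $\zeta_k$ are uniformly bounded and $\mathscr F_{k+2L}$-measurable, with $E^k\zeta_k=0$. Along each residue class modulo $2L$ they are therefore bounded martingale differences. The strong law gives $M_N(p)\to0$ a.s.

Such $p$ are dense in $\mathscr M_1$. Indeed, one can approximate in $\mathscr L_1$ by truncation and martingale convergence, and then subtract $E^0\sum_jp_j\circ T^{-j}$ from $p_0$. This correction is bounded, and its norm is at most the approximation error.

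For any such $p$, Birkhoff's ergodic theorem applied to $\sum_j|\bar p_j-p_j|$ gives
$$E\{\limsup_N|M_N(\bar p)|\}\le2\rho_0\|\bar p-p\|.$$
The right side can be made arbitrarily small. ∎

**C. *Forward-looking constraints.*** Suppose $d=0$ and $U(\omega)=\{x\mid x_0\in V(\omega)\}$, where $V$ is $\mathscr F_0$-measurable with uniformly bounded closed convex values. Suppose also that $f_1,\dots,f_m$ do not depend on $x_j$ for $j<0$. Then (A7) follows from strict feasibility, since any history can be continued by $x_j=\tilde x_j$ for $j\ge1$.

This covers participation constraints of the form
$$E^0\sum_{j\ge0}\delta^jg_i(T^j\omega,x_j)\le0,\qquad0<\delta<1.$$
Here $g_i$ is measurable in $\omega$, finite and convex on $R^n$, and bounded on bounded sets uniformly in $\omega$. If the cost satisfies (A1)–(A3) and (A6) holds, Theorem 1 supplies summable multipliers, with no restriction on the distribution of the observations.

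**D. *Three counterexamples.*** The first two are random versions of the familiar problem of consuming a fixed stock over an infinite horizon. Let $(\xi_k)_{k\in\mathbb Z}$ be independent fair tosses with values $0,1$. Let $T$ be the shift and $\mathscr F_k$ the completed field generated by $\xi_j$, $j\le k$. Put
$$\kappa=\min\{j\ge0\mid\xi_{-j}=0\},\qquad\tau=\min\{j\ge0\mid\xi_{j+1}=0\}.$$
Choose any $c_j>0$ with $\sum_{j\ge0}c_j=1$. Take $n=m=d=1$, $U=\{x\mid0\le x_0\le1\}$, and $f_0=-2^{\kappa+1}c_\kappa x_0$. Note that $E\{2^{\kappa+1}c_\kappa\}=1$.

*Example 1.* Let $f_1=\sum_{j=0}^{\tau}c_jx_j-\frac12$. Then (A3) holds, with $\beta_\nu$ decreasing as fast as we please, but $f_1$ violates (A4).

*Example 2.* Let $f_1=\sum_{j=0}^{\kappa}c_jx_{j-\kappa}-\frac12$. Then (A4) holds. Condition (A3) fails only in its uniformity: it holds with $\beta_\nu$ replaced by $2\rho1_{\{\kappa>\nu\}}$, whose expectation decreases geometrically.

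In both examples (A1), (A2) and (A5) are clear, and (A6) holds with $\tilde x_j=\varepsilon=\frac14$. A history belongs to $D^0$ exactly when its extension by zeros is feasible. That condition involves no future tosses, so (A7) holds.

Let $u$ be a feasible recourse function, and put $H_j=\{\xi_0=0,\ \xi_1=\dots=\xi_j=1\}$. On $H_j$, the decision $u\circ T^j$ coincides with an $\mathscr F_0$-measurable function $w_j\ge0$. Either constraint implies $\sum_{j\le l}c_jw_j\le\frac12$ a.s. on $H_l$. By independence, this holds a.s. on $\{\xi_0=0\}$, for every $l$. Since $T^{-j}\{\kappa=j\}=H_j$,
$$-I_{f_0}(\mathbf u)=\sum_j2^{j+1}c_jE\{1_{H_j}w_j\}=2E\Big\{1_{\{\xi_0=0\}}\sum_jc_jw_j\Big\}\le\tfrac12.$$

Hence $\bar u\equiv\frac12$ is optimal. At this solution $f_1<0$ a.s., so (b) would force $\bar y=0$. The minimization in (c) would then force $\bar p_0=-2^{\kappa+1}c_\kappa$ and $\bar p_j=0$ for $j\neq0$. This $\bar p$ is not in $\mathscr M_1$, so multipliers do not exist.

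*Example 3.* It is not enough in (A7) that feasible histories can be continued one stage at a time, if the continuation may be unbounded. Let the $\xi_k$ now be independent and uniform on $[1,2]$. Take
$$U=\{x\mid x_0\ge0\},\qquad f_0=-x_0,\qquad f_1=2x_{-1}-x_0-\xi_0.$$
A sufficiently large next decision is always admissible. Conditions (A1)–(A6) hold, with $\rho_0=2$, $\tilde x_j=\frac12$ and $\varepsilon=\frac16$.

If $u$ is feasible and $M=\operatorname{ess\,sup}u$, independence gives $2M-1\le M$. Thus $\bar u\equiv1$ is optimal. Again $f_1<0$ a.s. at the solution, and the same argument excludes multipliers.

## 4. A stationary stochastic control problem

Allowing infinite memory lets us eliminate state variables, as was done for a finite horizon in [1, §4]. Let $\sigma$ be a probability, and let $\xi$ be an $\mathscr F_0$-measurable function with values in a bounded set $W\subset R^{n'}$. A *stationary pair* consists of bounded $\mathscr F_0$-measurable functions $s$ and $u$ satisfying
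$$s\circ T=As+Bu+\xi\circ T.\tag{4.1}$$
We assume that $(A,B)$ is stabilizable, meaning that $A+BG$ has spectral radius less than one for some matrix $G$.

Let $g_0,\dots,g_m$ be finite convex functions on $R^{n'}\times R^n$, and put
$$K=\{(s,u)\mid g_i(s,u)\le0,\ i=1,\dots,m\}.$$
The problem is to minimize $E\{g_0(s,u)\}$ over stationary pairs with values a.s. in $K$.

**THEOREM 5.** *Suppose $K$ is bounded, and some stationary pair satisfies $g_i\le-\varepsilon<0$ a.s. for $i=1,\dots,m$. Suppose also that for every $(s,u)\in K$ and $w\in W$ there is $u'$ with $(As+Bu+w,u')\in K$. Then an optimal pair exists.*

*A feasible pair $(\bar s,\bar u)$ is optimal if and only if there are $y\in L^1_m(\mathscr F_0)$ and $q\in L^1_{n'}(\mathscr F_0)$ such that almost surely $y\ge0$, $y_ig_i(\bar s,\bar u)=0$ for all $i$, and $(\bar s,\bar u)$ minimizes*
$$g_0(s,u)+\sum_{i=1}^my_ig_i(s,u)+E^0\{q\circ T\}\cdot(As+Bu)-q\cdot s\tag{4.2}$$
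*over $R^{n'}\times R^n$.*

*Proof.* The hypotheses and conclusion are unaffected by the substitution $u=Gs+v$. We may therefore assume that $A$ has spectral radius less than one. For a given control $u$, the only bounded solution of (4.1) is then $s(\omega,\mathbf u(\omega))$, where
$$s(\omega,x)=\sum_{j\ge0}A^j[\xi(T^{-j}\omega)+Bx_{-j-1}].$$

Put $U=X$, $d=m$ and $f_i(\omega,x)=g_i(s(\omega,x),x_0)$. The $g_i$ are Lipschitz on bounded sets and $\|A^j\|$ decays geometrically, so (A1)–(A4) and (A6) hold. Boundedness of $K$ gives (A5). By the last hypothesis, $D^0$ consists of all bounded histories satisfying the constraints of the stages $k\le0$. This gives (A7). Theorem 1 now supplies an optimal pair, and multipliers $\bar y,\bar p$ for any optimal pair.

By (c) and the chain rule, there is a.s. a subgradient $(\gamma,\eta)$ of $g_0+\sum_i\bar y_ig_i$ at $(\bar s,\bar u)$ such that
$$\bar p_0=\eta,\qquad\bar p_{-j-1}=B^*(A^*)^j\gamma\quad(j\ge0),\qquad\bar p_j=0\quad(j>0).$$
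Select it measurably. Its norm is at most a constant times $1+\sum_i\bar y_i$, so it is summable. Define
$$y=E^0\bar y,\qquad q=E^0\sum_{j\ge0}(A^*)^j\gamma\circ T^j,\qquad q^+=E^0\{q\circ T\}.$$
The tower property gives $E^0\gamma=q-A^*q^+$. The condition $\bar p\in\mathscr M_1$ gives $E^0\eta=-B^*q^+$. Apply $E^0$ to the subgradient inequality at each rational point $(s,u)$, and use continuity. This shows that $(\bar s,\bar u)$ minimizes (4.2). Complementary slackness passes from $\bar y$ to $y$ because $g_i(\bar s,\bar u)$ is $\mathscr F_0$-measurable.

Conversely, by (4.1), the sum of the last two terms of (4.2) has expectation $-E\{q\cdot\xi\}$ for every stationary pair. Taking expectations in the minimum property therefore proves optimality. ∎
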